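# The Prior Mean Suffices: Eliciting Raw Data without Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a mechanism must know about the prior in order to buy raw, unverifiable data from a few agents, each of whom reports one point and nothing else. Kong, Schoenebeck, Tao and Yu showed that no such mechanism is strictly truthful for all Gaussian priors, and gave one for the improper flat prior. We show that, when the noise law is known, the prior mean is enough.

- For Gaussian noise, and more generally for exponential families with full support in $\mathbb R^d$, a single two-agent payment rule is strictly truthful for *every* nondegenerate prior with a given mean. No continuous summary of the prior with fewer than $d$ numbers suffices. For $d\ge2$ the rule is essentially unique.
- With three agents, under conditions that cover Gaussian noise and all light-tailed priors, truth-telling pays each agent strictly more than every other equilibrium except common affine relabelings.
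- If the noise level is unknown, the answer depends on the dimension. For centered Gaussian priors, three agents suffice when $d=1$. When $d\ge2$, no finite number of agents suffices.

We also give mechanisms for linear regression in which each agent reports only her response.

## 1 Introduction

A statistician who pays for data would like to ask only for the data. If reports cannot be verified, she has to score them against each other. The standard ways of doing this ask for much more. Either the mechanism knows the whole prior [18], or the agents also report their beliefs [19, 21].

Kong, Schoenebeck, Tao and Yu [15] studied this problem for mean estimation and linear regression. They call a mechanism that collects only the signals a *minimal revelation* mechanism. They proved that none is strictly truthful for all Gaussian priors. Their one positive result of this kind requires the flat Jeffreys prior and does not extend to regression.

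Their counterexample varies only the prior mean. We show that, for a known noise law, the mean is the only obstruction, even among all priors. Suppose that $s_i\sim\mathcal N(\mu,I)$ and that all we know about $\mu$ is $\mathbb E\mu=m_0$. Charge an agent who reports $t$, when her peer reports $x$, the amount
$$\exp\Big(\tfrac14\|t-x\|^2-\tfrac12\|t-m_0\|^2\Big).$$
If the peer is truthful, the agent's unique best report is her signal. The prior may be discrete, skewed or multimodal, and its covariance is unknown.

**Our Contributions** We give two mechanisms for mean estimation.

**Reciprocal likelihood** The rule above, extended to exponential families. It is strictly truthful with two agents (Theorem 3.1).

**Challenge** A three-agent extension that is strongly truthful, and hence informed truthful (Theorem 4.1).

| | Knows | Priors covered | Raw data only | Agents | Truthfulness |
|---|---|---|---|---|---|
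| Peer prediction [18] | joint law | the known one | ✓ | 2 | strict |
| Differential peer prediction [21] | nothing | general | | 3 | strong |
| Disagreement [15] | nothing | Gaussian | | $3d+3$ | informed |
| Jeffreys mechanism [15] | nothing | flat only | ✓ | 4 | informed |
| Reciprocal likelihood | likelihood, prior mean | all nondegenerate | ✓ | 2 | strict |
| Challenge | likelihood, prior mean | nondegenerate, light-tailed | ✓ | 3 | strong |

We then show that little can be removed. The mechanism needs $d$ numbers about the prior (Proposition 5.1). For $d\ge2$, our score is the only one that works (Theorem 5.3). For $d\ge2$, an arbitrarily small uncertainty about the noise level already destroys all incentives (Theorem 5.4). Together these results determine which parameters of the Gaussian model of [15] must be known (Corollary 5.6).

For regression with $p$ features in general position, $p+1$ agents suffice for every nondegenerate prior with a known mean. Under Gaussian priors, $2p+2$ agents suffice for strong truthfulness.

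Two costs should be stated. Our main payment rule is unbounded below, which Theorem 5.3 shows to be unavoidable for $d\ge2$. Also, equilibrium selection uses bets with unbounded stakes, which are never placed in equilibrium. Strict truthfulness does not use these bets.

**Structure of the paper** Section 2 sets up the model. Sections 3 and 4 present the two mechanisms, and Section 5 proves the limits. Section 6 treats regression. Two proofs are in the appendix.

### 1.1 Related work

**Minimal peer prediction** Miller et al. [18] use the full prior. Some knowledge is necessary, because one belief cannot make two different reports uniquely optimal [23, 15]. Frongillo and Witkowski [10] characterize minimal mechanisms for finite signal spaces. The closest precedent for using only a mean is the shadowing method of Witkowski and Parkes [22], which for binary signals needs only the marginal signal probability. The peer truth serum [9] and its continuous extension [20] use a whole marginal distribution, together with conditions on belief updates. Kong et al. [13] make truth-telling the best-paid equilibrium for binary signals and a known prior.

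**Continuous signal space** Exactly truthful mechanisms for regression and data acquisition use a known prior [7, 4, 5], while the prior-agnostic mechanism of Clinton et al. [5] is approximately truthful. Schoenebeck and Yu [21] obtain strong truthfulness with no knowledge of the prior, but one of their agents reports forecasts. Chen et al. [3] use symmetry of the prior and sign agreement to elicit rankings. Our Proposition 5.5 uses the same two ingredients to elicit a real number exactly. We know of no earlier mechanism that elicits continuous signals alone for all priors with a given mean.

**Techniques** If the state were observed and the prior known, our score would be a limiting case of the weighted pseudospherical scores of Jose et al. [11]. Our observation is that, in an exponential family, this case depends on the prior only through its mean, up to scale, and can be estimated without bias from one peer. Unbiased estimators built from convolution ratios go back to Kolmogorov [12], and Azrieli et al. [1] study unbiased estimators as a basis for payments. The challenges combine side bets in the style of Crémer and McLean [6] with the integer games of implementation theory [17]. Ranking equilibria by data processing follows Kong and Schoenebeck [14]. Theorem 5.4 is similar in spirit to Dantzig's theorem on tests with unknown variance [8].

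## 2 Preliminaries

There are $n$ agents, indexed modulo $n$. Agent $i$ has a signal $s_i\in\mathbb R^d$.

### 2.1 Prior and Posterior

Let $h$ be a bounded, continuous, positive probability density on $\mathbb R^d$. Define
$$A(\theta)=\log\int e^{\theta\cdot x}h(x)\,dx,\qquad p_\theta(x)=h(x)e^{\theta\cdot x-A(\theta)}.$$
Let $\Theta$ be the interior of $\{A<\infty\}$, assumed nonempty. A state $\theta\in\Theta$ is drawn from a *prior* $\pi$. Given $\theta$, the signals are independent with density $p_\theta$.

The marginal density of a signal is $p_\pi=\int p_\theta\,d\pi$. The function $p_\pi/h$ is convex and finite almost everywhere, so it is finite everywhere.

**Definition 2.1.** For $m\in\Theta$, let $\mathcal P_m$ be the set of priors that have mean $m$ and are *nondegenerate*, meaning not concentrated on an affine hyperplane. A prior is *light-tailed* if $\mathbb Ee^{\epsilon\|\theta\|}<\infty$ for some $\epsilon>0$.

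*Gaussian noise*, $s_i\sim\mathcal N(\mu,\tau^2)$, is the case where $h$ is the $\mathcal N(0,\tau^2)$ density and $\theta=\tau^{-2}\mu$. Knowing $m$ then means knowing $\mathbb E\mu$. An affine change of coordinates reduces this to the *standard Gaussian case*, $\tau^2=I$ and $m=0$. As in [15], $G(n,m_0,\sigma^2,\tau^2)$ denotes Gaussian noise with $\mu\sim\mathcal N(m_0,\sigma^2)$.

### 2.2 Game Theory Basics

Every mechanism in this paper is a minimal revelation mechanism. Agent $i$ reports $r_i\in\mathbb R^d$ and is paid $M_i(\mathbf r)\in\mathbb R$, where $M_i$ is measurable. A strategy maps signals to distributions over reports, and agents randomize independently. It is *truth-telling* if $r_i=s_i$, and *oblivious* if it ignores the signal.

An agent's utility is her expected payment. A profile is a (Bayes Nash) *equilibrium* if all payments are integrable and no agent has a deviation whose expected payment exists and is larger. It is *strict* if every such deviation that changes the report with positive probability pays less.

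### 2.3 Mechanism Design Goals

A mechanism is *(strictly) truthful* for a family of priors if truth-telling is a (strict) equilibrium under each of them. Under truth-telling the mechanism holds all the data, so it is an optimal estimator in the sense of [15].

**Definition 2.2.** A strictly truthful mechanism is *strongly truthful* if no equilibrium gives any agent more than truth-telling does, with equality only if all agents apply the same invertible affine map to their signals.

This implies the informed truthfulness of [15].

### 2.4 Mathematical Facts

Call the family *well conditioned* if $h=e^{-V}$, where $V\in C^2$ and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b$. Gaussian noise is well conditioned. We use four standard facts.

**(F1)** A signed measure whose Laplace transform converges absolutely and vanishes on a nonempty open set is zero.

**(F2)** In a well-conditioned family, $\Theta=\mathbb R^d$, $\mathbb E_\theta x=\nabla A(\theta)$ and $\mathbb E_\theta\nabla V(x)=\theta$. The Cramér–Rao and Brascamp–Lieb [2] inequalities give $I/b\preceq\nabla^2A\preceq I/a$. Hence
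$$\frac{\|\theta-\theta'\|^2}{2b}\le \mathrm{KL}(p_\theta\|p_{\theta'})\le\frac{\|\theta-\theta'\|^2}{2a}.$$

**(F3)** Let $s$ have positive density $p$ or $p'$, with $\mathrm{KL}(p\|p')<\infty$. Let $r$ be obtained from $s$ by a fixed random map, with resulting density $q$ or $q'$. Then $\mathrm{KL}(q\|q')\le\mathrm{KL}(p\|p')$. Equality implies $p(s)/p'(s)=q(r)/q'(r)$ almost surely [16].

**(F4)** If $X,Y$ are jointly Gaussian standard normals with correlation $\rho$, the Hermite polynomials satisfy $\mathbb E[H_l(X)\mid Y]=\rho^lH_l(Y)$.

## 3 The Reciprocal Likelihood Mechanism

**Theorem 3.1.** *For $n\ge2$, the mechanism in Algorithm 1 is strictly truthful for $\mathcal P_m$. Against truthful peers, truth-telling earns at least $\exp(\mathbb EA(\theta)-A(m))-1>0$ more than any oblivious strategy.*

> **Algorithm 1** The reciprocal likelihood mechanism
>
> 1. Each agent $i$ reports $r_i\in\mathbb R^d$.
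> 2. Agent $i$ is paid $1-L(r_i,r_{i+1})$, where
> $$L(t,x)=e^{m\cdot t-A(m)}\,\frac{(h*h)(t+x)}{h(x)}.$$

In the standard Gaussian case, $L(t,x)=2^{-d/2}\exp(\|t-x\|^2/4-\|t\|^2/2)$. For Gaussian noise, the guaranteed gain from observing the signal is $\exp(\frac12\operatorname{Tr}(\tau^{-2}\operatorname{Cov}\mu))-1$.

The idea is to undo Bayes' rule. The posterior is the prior multiplied by the likelihood of the signal. The loss divides by the likelihood of the report. A truthful report restores the prior, while a false one leaves an exponential tilt, which Jensen's inequality penalizes.

**Lemma 3.2.** *If $x\sim p_\theta$, then $\mathbb E L(t,x)=p_m(t)/p_\theta(t)$.*

*Proof.* The Laplace transform of $h*h$ is $e^{2A}$. So
$$\int(h*h)(t+x)\,e^{\theta\cdot x-A(\theta)}\,dx=e^{-\theta\cdot t+A(\theta)}.$$
Multiply by $e^{m\cdot t-A(m)}$. ∎

*Proof of Theorem 3.1.* **Strictly truthful:** By Lemma 3.2,
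$$\mathbb E[L(t,s_{i+1})\mid s_i=s]=\int\frac{p_\theta(s)}{p_\pi(s)}\,\frac{p_m(t)}{p_\theta(t)}\,d\pi(\theta)=\frac{p_m(s)}{p_\pi(s)}\;\mathbb E_\pi\, e^{(\theta-m)\cdot(s-t)}.\tag{1}$$
The exponent has mean zero under $\pi$, so the last expectation is at least 1. Equality requires $(\theta-m)\cdot(s-t)=0$ almost surely. By nondegeneracy, this means $t=s$.

**Value of the signal:** Integrating (1) at $t=s$ shows that the expected truthful loss is 1. A fixed report $t$ has expected loss
$$\mathbb E_\pi e^{-(\theta-m)\cdot t+A(\theta)-A(m)}\ge e^{\mathbb EA(\theta)-A(m)}.$$
This exceeds 1 because $A$ is strictly convex. ∎

*Remark 3.3.* Equation (1) involves only agent $i$'s own prior. The agents may therefore hold different priors in $\mathcal P_m$.

## 4 The Challenge Mechanism

Algorithm 1 makes truth-telling a strict equilibrium, but other equilibria may pay as much. We now make it the best one. Let
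$$J(\pi)=\mathbb E\,\mathrm{KL}(p_\theta\|p_{\theta'}),$$
where $\theta,\theta'$ are independent draws from $\pi$. This is positive for nondegenerate $\pi$.

**Theorem 4.1.** *Let the family be well conditioned and let $n\ge3$. The mechanism in Algorithm 2 is strongly truthful for all light-tailed $\pi\in\mathcal P_m$. Each agent's utility is $J(\pi)$ under truth-telling and 0 in every oblivious equilibrium. In the standard Gaussian case, the equilibria that pay $J(\pi)$ are exactly the profiles $r_i=Os_i$ with a common orthogonal matrix $O$.*

The rotations cannot be removed as equilibria. They preserve the class of priors, so they are equilibria of every mechanism that is truthful for this class.

A *test* is a function
$$D(x,x')=\frac{\mathbf 1[x+\delta\in Q,\ x'-\delta\in Q']-\mathbf 1[x\in Q,\ x'\in Q']}{h(x)h(x')},$$
where $\delta\in\mathbb Q^d$ and $Q,Q'$ are bounded rational boxes. There are countably many tests, and each is bounded. Each has mean zero under $p_\theta\otimes p_\theta$, because $e^{\theta\cdot(x+x')}$ is invariant under translation by $(\delta,-\delta)$.

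Agents will be allowed to bet on a test. To keep the report space equal to $\mathbb R^d$, fix an uncountable Borel null set $Z\subset\mathbb R^d$. Fix also a Borel bijection from $Z$ to the set of triples $(t,D,N)$, where $t\in\mathbb R^d$, $D$ is a test and $N\in\mathbb Z$.

> **Algorithm 2** The challenge mechanism
>
> 1. Each agent $i$ reports $r_i\in\mathbb R^d$. Write $j=i+1$ and $k=i+2$.
> 2. If $r_i\notin Z$, set $t_i=r_i$ and $C_i=0$. If $r_i\in Z$ encodes $(t,D,N)$, set $t_i=t$ and $C_i=N\,D(r_j,r_k)-1$.
> 3. Pay agent $i$
> $$M_i=1-L(t_i,r_j)+C_i+(\nabla V(r_j)-m)\cdot r_k.$$

**The challenge** $C_i$ forces equilibrium reports to look like honest samples from some state $g(\theta)$. **The loss** $L$ forces $g(\theta)$ to have mean $m$. **The bonus**, which is the last term, pays for the spread of $g(\theta)$. Misreporting cannot increase this spread.

**Lemma 4.2.** *In every equilibrium there is a measurable map $g$ such that, for $\pi$-almost every $\theta$, the reports given $\theta$ are independent with density $p_{g(\theta)}$.*

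*Proof.* **No test is worth a bet.** Suppose that $\mathbb E[D(r_j,r_k)\mid s_i]>\epsilon>0$ with positive probability. Agent $i$ has countably many possible bets, counting no bet as one. So there is an event $W$ of positive probability, determined by $(s_i,r_i)$, on which this inequality holds and her bet is fixed.

On $W$, let her keep $t_i$ and bet $(D,N)$ instead. Her payment changes by a bounded amount. Given $s_i$, her report is independent of $(r_j,r_k)$. Her gain is therefore at least $(N\epsilon-c)\Pr(W)$, where $c$ does not depend on $N$. For large $N$ this contradicts equilibrium. Negative $N$ handles the other sign, so
$$\mathbb E[D(r_j,r_k)\mid s_i]=0\quad\text{almost surely.}\tag{2}$$

By (2), the Laplace transform of the measure $\mathbb E[D\mid\theta]\,e^{-A(\theta)}d\pi(\theta)$ vanishes almost everywhere, and by continuity everywhere. By (F1) and countability, for almost every $\theta$ all tests have conditional mean zero.

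**Passing the tests determines the law.** Fix such a $\theta$. Let $q_j,q_k$ be the conditional laws of $r_j,r_k$, and put $\nu_j=q_j/h$ and $\nu_k=q_k/h$. These are nonzero, locally finite measures.

The tests say that $\nu_j\otimes\nu_k$ is invariant under translation by $(\delta,-\delta)$ for rational $\delta$. By continuity this extends to all $\delta$. Thus, for continuous compactly supported $f,f'$,
$$\int f(x+\delta)\,d\nu_j\int f'(x-\delta)\,d\nu_k=\int f\,d\nu_j\int f'\,d\nu_k.$$
It follows that $\int f(x+\delta)\,d\nu=c(\delta)\int f\,d\nu$ for both $\nu=\nu_j$ and $\nu=\nu_k$, with the same function $c$. This function is positive and continuous, and satisfies $c(\delta+\delta')=c(\delta)c(\delta')$. Hence $c(\delta)=e^{-g\cdot\delta}$ for some $g\in\mathbb R^d$.

Then $e^{-g\cdot x}\nu$ is translation invariant, so it is a multiple of Lebesgue measure. This gives $q_j=q_k=p_g$. Every consecutive pair is tested by some agent, so $g$ is common to all agents. It is measurable because $\nabla A(g(\theta))=\mathbb E[r_1\mid\theta]$. ∎

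*Proof of Theorem 4.1.* **Strictly truthful:** By (F2), the absolute value of the truthful bonus has conditional mean $O(1+\|\theta\|^2)$, so the bonus is integrable. It does not depend on $r_i$. Against truthful peers every challenge has conditional mean $-1$. Since $s_i\notin Z$ almost surely, strictness follows from (1).

**Truth-telling has the maximum utility:** Fix an equilibrium, and write $g=g(\theta)$ and $g'=g(\theta')$. By Lemma 4.2 and (F3),
$$\mathrm{KL}(p_g\|p_{g'})\le\mathrm{KL}(p_\theta\|p_{\theta'}).\tag{3}$$
By (F2), $\|g-g'\|^2\le(b/a)\|\theta-\theta'\|^2$. So $g(\theta)$ is light-tailed.

Suppose that agent $i$ subtracts $\delta$ from her equilibrium report. Her report has a density, so it almost surely avoids $Z$. By Lemma 3.2, her expected loss is
$$\mathbb E\int p_g(t)\,\frac{p_m(t-\delta)}{p_g(t-\delta)}\,dt=\mathbb E\,e^{(g-m)\cdot\delta}.$$
This is finite and smooth near $\delta=0$, where it equals 1 and must be minimal. Hence $\mathbb Eg=m$.

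Her utility is therefore her expected bonus. By (F2), this equals
$$\mathbb E[(g-m)\cdot\nabla A(g)]=\tfrac12\mathbb E[(g-g')\cdot(\nabla A(g)-\nabla A(g'))]=\mathbb E\,\mathrm{KL}(p_g\|p_{g'}).$$
By (3) it is at most $J(\pi)$, and truth-telling attains this value. In an oblivious equilibrium $g$ is constant, so the utility is 0.

**Strongly truthful:** If the utility is $J(\pi)$, then (3) is an equality for almost every pair $(\theta,\theta')$. For such a pair, (F3) shows that every agent satisfies
$$(\theta-\theta')\cdot s_i-A(\theta)+A(\theta')=(g-g')\cdot r_i-A(g)+A(g')$$
almost surely. The laws of $(s_i,r_i)$ under different states have the same null sets, so "almost surely" is unambiguous.

By nondegeneracy, we can choose $d$ such pairs whose differences $\theta-\theta'$ form a basis. Solving these $d$ equations gives $s_i=Tr_i+c$, with $T$ and $c$ independent of $i$. The matrix $T$ is invertible because $s_i$ has a density.

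In the standard Gaussian case, both $s_i$ and $r_i$ have mean 0 and conditional covariance $I$. So $c=0$ and $T$ is orthogonal. Conversely, $r_i=Os_i$ is truth-telling under the rotated prior, which has the same value of $J$. ∎

*Remark 4.3.* Suppose that the noise is $\mathcal N(0,I)$ and the prior is nondegenerate and light-tailed, but its mean is unknown. Run Algorithm 2 with $m=0$. Applying the theorem to the centered signals shows that the best-paid equilibria are $r_i=O(s_i-\mathbb E\mu)$. In these equilibria the data set is recovered up to one rigid motion.

## 5 What the Mechanism Must Know

Fix an agent. Write $M(t,x)$ for her payment when she reports $t$ and the others report $x=(x_1,\dots,x_{n-1})$. The joint density of the signals is $h(s)F_\pi(s,x)$, where
$$F_\pi(s,x)=\int e^{\theta\cdot s-A(\theta)}\prod_jp_\theta(x_j)\,d\pi(\theta).$$
Let $\varphi\ge0$ be smooth with compact support, and let $\epsilon>0$ be small. Consider the deviation that reports $s+\delta$ with probability $\epsilon\varphi(s)/h(s)$ and is otherwise truthful. Its gain is $\epsilon$ times
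$$\Gamma_\pi(\varphi,\delta)=\iint\varphi(s)F_\pi(s,x)\,[M(s+\delta,x)-M(s,x)]\,ds\,dx.\tag{4}$$

### 5.1 Necessity and Uniqueness

The first result extends the argument of [15, Theorem 5.1].

**Proposition 5.1.** *No mechanism is strictly truthful for both a prior $\pi$ and a tilt $\pi_\delta\propto e^{\delta\cdot\theta}\pi$ with $\delta\ne0$. Consequently, if a summary $\Sigma(\pi)\in\mathbb R^k$ is continuous along tilts and suffices to choose a strictly truthful mechanism for every nondegenerate finitely supported prior, then $k\ge d$.*

*Proof.* We have $F_{\pi_\delta}(s,x)\propto F_\pi(s+\delta,x)$. So $\Gamma_{\pi_\delta}(\varphi,\delta)$ is a negative multiple of $\Gamma_\pi(\varphi(\cdot-\delta),-\delta)$. Both converge absolutely, since truthful payments are integrable under both priors. They cannot both be negative.

It follows that $\delta\mapsto\Sigma(\pi_\delta)$ is a continuous injection from $\mathbb R^d$ to $\mathbb R^k$. Invariance of domain gives $k\ge d$. ∎

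Call a mechanism *regular* for a prior if $t\mapsto\int|M(t,x)|F_\pi(s,x)\,dx$ is locally integrable, for every agent and every $s$. No continuity of payments is assumed.

Algorithms 1 and 2 are regular for finitely supported priors and for the priors $G(n,m_0,\sigma^2,\tau^2)$. Every truthful mechanism with nonnegative payments is also regular. To see this, compare truth-telling with a report drawn uniformly from a ball, and use the convexity of $F_\pi$ in $s$.

**Lemma 5.2.** *If the mechanism is regular and truthful for $\pi$, then for every $\varphi\in C_c^\infty(\mathbb R^d)$,*
$$\iint M(s,x)\,\nabla_s[\varphi(s)F_\pi(s,x)]\,ds\,dx=0,$$
*and the integral converges absolutely.*

*Proof.* By linearity, assume $\varphi\ge0$. By (4), the function
$$\delta\mapsto\iint\varphi(t-\delta)F_\pi(t-\delta,x)M(t,x)\,dt\,dx$$
is maximal at 0. For $s\in[-R,R]^d$ we have $(1+\|\theta\|)e^{\theta\cdot s}\le e^{(R+1)\|\theta\|_1}$. Hence
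$$F_\pi(s,x)+\|\nabla_sF_\pi(s,x)\|\le\sum_{v\in\{\pm(R+1)\}^d}F_\pi(v,x).\tag{5}$$
By regularity, we may differentiate under the integral at $\delta=0$. ∎

**Theorem 5.3.** *Let $d\ge2$ and let $n$ be arbitrary. Suppose that a mechanism is regular and strictly truthful for every finitely supported prior in $\mathcal P_m$. Then for each agent there are a constant $c>0$ and a function $\alpha$ such that, for every $\theta\in\Theta$ and almost every $t$,*
$$\mathbb E_\theta M(t,x)=\alpha(\theta)-c\,\frac{p_m(t)}{p_\theta(t)}.$$
*In particular, the payments are not bounded below.*

The proof is in Appendix A.

### 5.2 Impossibility for Unknown Noise

Next we ask whether the noise level must be known. An infinite population reveals it exactly, and Theorem 3.1 then applies. For vector data, no finite population is enough.

**Theorem 5.4.** *Let $d\ge2$ and $n\ge2$. Fix $m_0$, a positive definite matrix $\tau_0^2$, a nonempty open interval $\Lambda\subset(0,\infty)$, and a nonempty open set $\mathcal S$ of positive definite matrices. Suppose that a mechanism is regular and truthful for $G(n,m_0,\sigma^2,\tau_0^2/\lambda)$, for all $\sigma^2\in\mathcal S$ and $\lambda\in\Lambda$.*

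*Then under each of these priors, each agent has a set of reports of full Lebesgue measure that are all equally good against truthful peers, whatever her signal. In particular, truth-telling is not strict, and observing the signal has no value.*

The proof sets two consequences of truthfulness against each other. When the peers' reports lie in a ball, a suitable transform of the payment can vary only over a bounded set of reports. This transform must also be constant along a family of parallel lines.

*Proof.* By an affine change of coordinates, take $m_0=0$ and $\tau_0^2=I$. Write $S=\sum_jx_j$ and $\|x\|^2=\sum_j\|x_j\|^2$. Integrating out $\mu$ gives
$$F_\pi(s,x)\propto e^{-\lambda\|x\|^2/2}\,\psi_B(s+S),\qquad\psi_B(u)=e^{u^\top Bu/2},\qquad B=\lambda^2(\sigma^{-2}+n\lambda I)^{-1}.$$
The pairs $(\lambda,B)$ fill an open set. So we may vary $\lambda$ and $B$ independently in a small product of open sets.

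**Varying the noise.** Fix $B$ and $\varphi$. Lemma 5.2 says that a Laplace transform in the variable $\|x\|^2/2$ vanishes on an interval of values of $\lambda$. By (F1), for every $\rho>0$ and for $\psi=\psi_B$,
$$\iint_{\|x\|\le\rho}M(s,x)\,\nabla_s[\varphi(s)\psi(s+S)]\,ds\,dx=0.\tag{6}$$

**Varying the prior.** The integral in (6) is over a compact set, on which $M$ is integrable by regularity. Differentiating repeatedly in $B$ gives (6) for $\psi=P\psi_B$, where $P$ is any even polynomial. On any ball centered at the origin, such functions are $C^1$-dense among smooth even functions. So (6) holds for every smooth even $\psi$.

Fix $\rho$. For $\xi\in\mathbb R^d$, define the locally integrable function
$$a_\xi(s)=\int_{\|x\|\le\rho}M(s,x)\,e^{\xi\cdot S}\,dx.$$
Its derivatives below are taken in the sense of distributions.

**The gradient of $a_\xi$ has compact support.** In (6) we have $\|S\|\le\rho'=\rho\sqrt{n-1}$. Let $\|s_0\|>\rho'+\epsilon$, and let $\varphi$ be supported within distance $\epsilon$ of $s_0$. Then $s+S$ stays in a closed ball that misses the origin. This ball is disjoint from its negative, so some smooth even $\psi$ equals $e^{\xi\cdot u}$ in a neighborhood of it.

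With this $\psi$, equation (6) reads
$$\int a_\xi(s)\,\nabla[\varphi(s)e^{\xi\cdot s}]\,ds=0.$$
Hence $\nabla a_\xi=0$ on $\{\|s\|>\rho'\}$.

**The function $a_\xi$ is constant along lines.** Taking $\psi(u)=\cosh(\xi\cdot u)$ in (6) gives
$$\nabla a_{-\xi}=-e^{2\xi\cdot s}\,\nabla a_\xi.$$
The Hessians of $a_{-\xi}$ and $a_\xi$ are symmetric. Differentiating therefore gives $\xi_k\partial_la_\xi=\xi_l\partial_ka_\xi$ for all $k,l$.

Let $\xi\neq0$. Since $d\ge2$, there is a nonzero $w\perp\xi$, and the last identity gives $w\cdot\nabla a_\xi=0$. So the support of $\nabla a_\xi$ is invariant under translation along $w$. It is also compact, so it is empty. Thus $a_\xi$ is almost everywhere constant.

**Conclusion.** Take $\varphi\in C_c^\infty$ with $\int\varphi=0$, and put $M_\varphi(x)=\int\varphi(t)M(t,x)\,dt$. We have shown that
$$\int_{\|x\|\le\rho}M_\varphi(x)\,e^{\xi\cdot S}\,dx=0\quad\text{for all }\rho>0\text{ and }\xi\ne0.$$
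By (F1), the image of $M_\varphi\,dx$ under $x\mapsto(S,\|x\|)$ is zero. Now $F_\pi(s,x)$ depends on $x$ only through this pair. So for each $s$, the function
$$U(t,s)=\int M(t,x)F_\pi(s,x)\,dx$$
is almost everywhere constant in $t$.

By (5) and regularity, $U(t,\cdot)$ is continuous for almost every $t$. Using rational $s$, we obtain one set of reports of full measure on which $U(t,\cdot)$ does not depend on $t$. The conditional expected payment is $U(t,s)$ times a positive factor that depends only on $s$. Finally, the truthful report lies in this set almost surely. ∎

### 5.3 Scalar Signals and a Classification

In one dimension the conclusion is reversed. We state the next result in a form that also applies to regression.

**Proposition 5.5.** *Let $\mu\in\mathbb R$ have any law that is symmetric about 0 and is not a point mass. Given $\mu$, let $y,z,z'$ be independent normals with mean $\mu$ and positive variances $\tau^2,v\tau^2,v'\tau^2$. Then*
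$$t\mapsto\mathbb E[\operatorname{sgn}(t+z/v)\operatorname{sgn}(z')\mid y]$$
*is uniquely maximized at $t=y$.*

*Proof.* Put $u=y+z/v$. The likelihood of $(y,z)$ is proportional to $e^{u\mu/\tau^2}w(\mu)$, where $w$ is positive and even. The function $\kappa(\mu)=\mathbb E[\operatorname{sgn}z'\mid\mu]$ is odd and has the sign of $\mu$.

By symmetry, $\mathbb E[\operatorname{sgn}z'\mid y,z]$ is a positive multiple of $\int\kappa(\mu)\sinh(u\mu/\tau^2)w(\mu)\,d\pi(\mu)$, which has the sign of $u$. So the report $t=y$ selects the better sign for every $z$. Any other report selects the worse sign on an interval of values of $z$. ∎

Thus paying $\frac12(1+\operatorname{sgn}(r_i+r_{i+1})\operatorname{sgn}(r_{i+2}))\in[0,1]$ is strictly truthful with three agents. This holds for every such prior and every noise level.

**Corollary 5.6.** *Consider the priors $G(n,m_0,\sigma^2,\tau^2)$. Suppose that the mechanism is told some of $m_0,\sigma^2,\tau^2$, and that the others are unrestricted. A regular strictly truthful mechanism exists for some finite $n$ if and only if both of the following hold:*

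1. *It is told $m_0$.*
2. *Either $d=1$, or it is told at least one of $\sigma^2$ and $\tau^2$.*

*In that case three agents suffice.*

*Proof.* Changing $m_0$ is a tilt, so Proposition 5.1 makes the first condition necessary. Theorem 5.4 makes the second necessary.

For sufficiency, take $m_0=0$. Proposition 5.5 covers $d=1$, and Theorem 3.1 covers known $\tau^2$. If $\sigma^2$ is known, let $\bar x$ and $\Delta$ be the average and the difference of two peers' reports. Pay $-\|r_i-Y\|^2$, where
$$Y=(I+\tfrac12\Delta\Delta^\top\sigma^{-2})\,\bar x.$$
Under truth-telling, $\Delta\sim\mathcal N(0,2\tau^2)$ is independent of $(s_i,\bar x)$. The unique best report is therefore
$$\mathbb E[Y\mid s_i]=(I+\tau^2\sigma^{-2})\,\sigma^2(\sigma^2+\tau^2)^{-1}s_i=s_i.\qquad∎$$

## 6 Linear Regression

Agent $i$ has a public feature vector $\phi_i\in\mathbb R^p$ and a private response $y_i\sim\mathcal N(\phi_i\cdot\beta,\tau^2)$. The responses are independent given $\beta$. The mechanism knows a center $\beta_0$ of the prior, which we shift to 0.

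Write $\theta_i=\phi_i\cdot\beta$. We assume that no $\theta_i$ is almost surely constant, since otherwise $y_i$ is independent of all other signals. The features are in *general position* if any $p$ of them are linearly independent.

### 6.1 Strict Truthfulness for General Priors

**Theorem 6.1.**

1. *Suppose that $\tau$ is known and each $\phi_i$ lies in the span of the other feature vectors. Then one mechanism is strictly truthful for all priors with mean $\beta_0$. In general position, $n=p+1$ suffices.*
2. *Suppose that $n\ge p+2$ and the features are in general position. Then one mechanism, with payments in $[0,1]$, is strictly truthful for every $\tau$ and all priors symmetric about $\beta_0$.*

The span condition is necessary. If it fails for agent $i$, some Gaussian prior makes $y_i$ independent of the other responses.

*Proof.* **Known noise:** Scale so that $\tau=1$. For agent $i$, choose weights $w$ with $w_i=0$ and $\sum_kw_k\phi_k=\phi_i$. Put $z_i=w\cdot\mathbf r$ and $v=\|w\|^2$. Pay her $1-\ell(r_i,z_i)$, where
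$$\ell(t,z)=(1+v)^{-1/2}\exp\Big(\frac{(t-z)^2}{2(1+v)}-\frac{t^2}2\Big).\tag{7}$$
With truthful peers, $z_i\sim\mathcal N(\theta_i,v)$ given $\beta$, independently of $y_i$.

For $Y\sim\mathcal N(\eta,v)$ and $2\gamma v<1$, we have $\mathbb Ee^{\gamma Y^2}=(1-2\gamma v)^{-1/2}e^{\gamma\eta^2/(1-2\gamma v)}$. Taking $\gamma=1/(2(1+v))$ gives
$$\mathbb E[\ell(t,z_i)\mid\beta]=e^{\theta_i^2/2-t\theta_i}=p_0(t)/p_{\theta_i}(t).$$
Now (1) applies to the law of $\theta_i$.

**Unknown noise:** Let $w$ be the choice of weights with minimum norm. Since $n-1>p$, there is a vector $u$ with $u_i=0$, $\sum_ku_k\phi_k=0$ and $\|u\|=\|w\|$. By minimality, $u\perp w$.

The vectors $w+u$ and $w-u$ are orthogonal, and both have squared norm $v=2\|w\|^2$. So $z=(w+u)\cdot\mathbf y$ and $z'=(w-u)\cdot\mathbf y$ satisfy Proposition 5.5 with $\mu=\theta_i$. Compute them from the reports, and pay $\frac12(1+\operatorname{sgn}(r_i+z/v)\operatorname{sgn}z')$. ∎

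### 6.2 Strong Truthfulness for the Gaussian Linear Prior

Let $\mathcal U=\{u\in\mathbb R^n:\sum_ku_k\phi_k=0\}$. In general position, each set of $p+1$ agents is the support of a vector in $\mathcal U$ that is unique up to scale. Fix one such vector for each set, and call it a *circuit*. The circuits span $\mathcal U$.

**Theorem 6.2.** *Let $p\ge2$ and $n\ge2p+2$, and let $\beta_0$ and $\tau$ be known. Let $\beta\sim\mathcal N(\beta_0,\sigma^2)$, with $\sigma^2$ positive definite and unknown. For every $\sigma^2$ and Lebesgue-almost every choice of features, the mechanism in Algorithm 3 is strongly truthful. The only equilibrium that ties with truth-telling is the one in which every agent reflects her response about its prior mean.*

> **Algorithm 3** The challenge mechanism for regression ($\beta_0=0$, $\tau=1$)
>
> 1. Each agent $i$ reports $r_i\in\mathbb R$.
> 2. Let $h$ be the standard normal density. The tests of agent $i$ are
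> $$D(\mathbf r_{-i})=\frac{\mathbf 1[\mathbf r_{-i}+\lambda u_{-i}\in Q]-\mathbf 1[\mathbf r_{-i}\in Q]}{\prod_{k\ne i}h(r_k)},$$
> where $u$ is a circuit with $u_i=0$, $\lambda\in\mathbb Q$, and $Q$ is a bounded rational box. Define $t_i$ and $C_i$ from these tests as in Algorithm 2.
> 3. With $z_i$, $v$ and $\ell$ as in (7), pay
> $$M_i=1-\ell(t_i,z_i)+C_i+z_i^2-v.$$

Here an agent learns about only one linear function of $\beta$, so the proof of Lemma 4.2 does not carry over directly. Appendix B combines the tests of different agents through a Hermite expansion.

## 7 Future Work

For regression, we proved strict truthfulness for general priors but strong truthfulness only for Gaussian ones. Closing this gap is the first open problem. A second is to select the truthful equilibrium without unbounded bets. Finally, Theorems 5.3 and 5.4 concern exact truthfulness. It would be useful to know the least distortion achievable with bounded payments, or with an estimated noise covariance.

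## References

[1] Y. Azrieli, C. Chambers, P. J. Healy, and N. S. Lambert. Elicitability. arXiv:2510.00879, 2025.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 22, 1976.

[3] Y. Chen, S. Feng, G. Schoenebeck, and F.-Y. Yu. Information elicitation by ordinal agreement. arXiv:2611.08366, 2026.

[4] Y. Chen, Y. Shen, and S. Zheng. Truthful data acquisition via peer prediction. *NeurIPS*, 2020.

[5] A. Clinton, T. Zeng, Y. Chen, X. Zhu, and K. Kandasamy. A Cramér–von Mises approach to incentivizing truthful data sharing. *NeurIPS*, 2025.

[6] J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56, 1988.

[7] R. Cummings, S. Ioannidis, and K. Ligett. Truthful linear regression. *COLT*, 2015.

[8] G. B. Dantzig. On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. *Ann. Math. Statist.*, 11, 1940.

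[9] B. Faltings, R. Jurca, and G. Radanovic. Peer truth serum: Incentives for crowdsourcing measurements and opinions. arXiv:1704.05269, 2017.

[10] R. Frongillo and J. Witkowski. A geometric perspective on minimal peer prediction. *ACM Trans. Econ. Comput.*, 5, 2017.

[11] V. R. R. Jose, R. F. Nau, and R. L. Winkler. Scoring rules, generalized entropy, and utility maximization. *Operations Research*, 56, 2008.

[12] A. N. Kolmogorov. Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*, 14, 1950.

[13] Y. Kong, K. Ligett, and G. Schoenebeck. Putting peer prediction under the micro(economic)scope and making truth-telling focal. *WINE*, 2016.

[14] Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Trans. Econ. Comput.*, 7, 2019.

[15] Y. Kong, G. Schoenebeck, B. Tao, and F.-Y. Yu. Information elicitation mechanisms for statistical estimation. *AAAI*, 2020.

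[16] S. Kullback and R. A. Leibler. On information and sufficiency. *Ann. Math. Statist.*, 22, 1951.

[17] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66, 1999.

[18] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51, 2005.

[19] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306, 2004.

[20] A. Richardson and B. Faltings. Peer neighborhood mechanisms: A framework for mechanism generalization. *AAAI*, 2024.

[21] G. Schoenebeck and F.-Y. Yu. Two strongly truthful mechanisms for three heterogeneous agents answering one question. *ACM Trans. Econ. Comput.*, 10, 2022.

[22] J. Witkowski and D. C. Parkes. Peer prediction without a common prior. *EC*, 2012.

[23] P. Zhang and Y. Chen. Elicitability and knowledge-free elicitation with peer prediction. *AAMAS*, 2014.

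## A Proofs in Sect. 5

*Proof of Theorem 5.3.* Every finite subset of $\Theta$ lies in the support of a finitely supported prior in $\mathcal P_m$. To construct one, put most of the mass on the vertices of a small simplex around $m$. Regularity then shows that $R_\theta(t)=\mathbb E_\theta M(t,x)$ is locally integrable for every $\theta$.

Write $\eta=\theta-m$, and define the vector-valued distribution
$$\omega_\eta=e^{\eta\cdot t-A(\theta)}\,\nabla R_\theta.$$
Lemma 5.2 gives $\sum_\theta\pi(\theta)\,\omega_{\theta-m}=0$ for every finitely supported $\pi\in\mathcal P_m$.

**Linearity.** Suppose that $\sum_lb_l\eta_l=0$ with real coefficients $b_l$. Choose a finitely supported $\pi\in\mathcal P_m$ that charges every point $m+\eta_l$. Add $\epsilon b_l$ to these masses and normalize. For small $\epsilon$ the result is again in $\mathcal P_m$. Comparing the two identities gives $\sum_lb_l\omega_{\eta_l}=0$.

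Hence $\omega_\eta=B\eta$ for a $d\times d$ matrix $B$ of distributions in $t$.

**Integrability.** The field $e^{-\eta\cdot t}B\eta$ is a gradient. So for all $k,l$,
$$\partial_k(B\eta)_l-\partial_l(B\eta)_k=\eta_k(B\eta)_l-\eta_l(B\eta)_k.$$
This holds for $\eta$ in an open set. The left side is linear in $\eta$ and the right side is homogeneous quadratic, so both vanish identically.

The vanishing of the right side gives $B=c_0I$ for a scalar distribution $c_0$. The left side then gives $\eta_l\,\partial_kc_0=\eta_k\,\partial_lc_0$ for all $\eta$. Since $d\ge2$, we get $\nabla c_0=0$, so $c_0$ is a constant.

Therefore $\nabla R_\theta=c_0\,\eta\,e^{A(\theta)-\eta\cdot t}$. Integrating gives the stated formula with $c=c_0e^{A(m)}$. By (1), the deviations in (4) lose money only if $c>0$. Finally, $p_m/p_\theta$ is unbounded for $\theta\ne m$, so $M$ is not bounded below. ∎

## B Proofs in Sect. 6

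*Proof of Theorem 6.2.* **Generic features:** Write $\langle x,x'\rangle=x^\top\sigma^2x'$, with norm $|\cdot|$. We require general position. We also require that, for every $l\ge2$ and all disjoint sets $C,C'$ of $p+1$ agents,
$$\det\big(\langle\phi_i,\phi_k\rangle^l\big)_{i\in C',\,k\in C}\ne0.\tag{8}$$
Each determinant is a nonzero polynomial in the features. To see this, give both sets the vectors $e_1,\dots,e_p,e_1+\dots+e_p$, where the $e_k$ are orthonormal for $\langle\cdot,\cdot\rangle$. The result is the Gram determinant of their $l$-th tensor powers. These powers are linearly independent when $l,p\ge2$. So all the requirements hold for almost every choice of features.

**Strictly truthful:** Given $\beta$, the truthful density of $\mathbf r_{-i}$ divided by $\prod_{k\ne i} h(r_k)$ is proportional to $\exp(\sum_{k\ne i}\theta_kr_k)$. This function is invariant along circuits with $u_i=0$. So every test has conditional mean zero, and every challenge loses 1 in expectation. The bonus $z_i^2-v$ does not depend on $r_i$. Strictness follows from Theorem 6.1.

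**Residuals are standard normal:** Fix an equilibrium. The argument for (2) shows that every test of agent $i$ has mean zero given $y_i$. Hence the conditional law of $\mathbf r_{-i}$, divided by $\prod_{k\ne i} h(r_k)$, is invariant along every circuit $u$ with $u_i=0$. In particular,
$$u\cdot\mathbf r\mid y_i\ \sim\ \mathcal N(0,\|u\|^2).\tag{9}$$

Given $y_i$, the report $r_i$ is independent of $\mathbf r_{-i}$. So the law of $\mathbf r$, divided by $\prod_kh(r_k)$, has the same invariance. Every circuit omits some agent, so this measure is invariant along all of $\mathcal U$. Consequently, the projection of $\mathbf r$ onto $\mathcal U$ is standard normal and is independent of its projection onto $\mathcal U^\perp$. Each $r_i$ therefore has a density, and challenges have probability zero.

Fix $i$. The variable $\Delta=r_i-z_i$ is $\mathcal N(0,1+v)$ and is independent of $T=r_i-\Delta/(1+v)$. Substitute $r_i=T+\Delta/(1+v)$ into (7) and integrate over $\Delta$. This gives
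$$\mathbb E\,\ell(r_i+\delta,z_i)=\mathbb E\exp\Big(-\delta T-\frac{v\delta^2}{2(1+v)}\Big).\tag{10}$$
At $\delta=0$ this equals 1. Since $M_i$ is integrable, so is $z_i^2$. Hence $r_i=z_i+\Delta$ has a finite second moment.

**Conditional means are affine:** Expand
$$f_k=\mathbb E[r_k\mid\beta]=\sum_{l\ge0}a_{k,l}\,H_l(\theta_k/|\phi_k|).$$
Let $u$ be the circuit with support $C$, and let $i\notin C$. By (9) and (F4), for every $l$,
$$\sum_{k\in C}u_k\,a_{k,l}\,\frac{\langle\phi_i,\phi_k\rangle^l}{|\phi_k|^l}=0.$$

- For $l\ge2$, condition (8) gives $a_{k,l}=0$. So $f_k=a_k\theta_k+b_k$ for some constants $a_k,b_k$.
- For $l=1$, we get $\sum_{k\in C}u_ka_k\phi_k=0$, because the features outside $C$ span $\mathbb R^p$. The circuit on $C$ is unique up to scale, so $a_k$ is constant on $C$. Since $C$ is arbitrary, all the $a_k$ equal one number $a$.
- For $l=0$, we get $u\cdot b=0$.

Thus $u\cdot f=0$ for every circuit $u$.

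**The slope is at most one:** Let $V_k=\mathbb E\operatorname{Var}(r_k\mid\beta)$. Choose circuits $u,u'$ whose supports meet only in $k$. The reports are independent given $\beta$, so
$$u_ku_k'=u\cdot u'=\mathbb E[(u\cdot\mathbf r)(u'\cdot\mathbf r)]=u_ku_k'V_k.$$
Hence $V_k=1$.

The function $\mathbb E[r_k\mid y_k]-ay_k-b_k$ has mean zero given $\theta_k$. By (F4), all its Hermite coefficients vanish. So $r_k=ay_k+b_k+\zeta_k$, where $\mathbb E[\zeta_k\mid y_k,\beta]=0$. It follows that
$$1=V_k=a^2+\mathbb E\zeta_k^2.\tag{11}$$

**The intercepts vanish:** Let $u$ be a circuit with $u_k\ne0$. Since $u\cdot f=0$, conditional independence and Jensen's inequality give
$$\mathbb E\,e^{\lambda u_k(r_k-f_k)}\le\mathbb E\,e^{\lambda u\cdot\mathbf r}<\infty\quad\text{for all }\lambda\in\mathbb R.$$
Each $f_k$ is Gaussian or constant. So every report has all exponential moments, and so does $T$.

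We may therefore differentiate (10) at $\delta=0$, where it is minimal by the equilibrium condition. This gives $0=\mathbb ET=\mathbb Er_i=b_i$.

**Strongly truthful:** The utility of agent $i$ is
$$\mathbb Ez_i^2-v=a^2\,\mathbb E\theta_i^2+\sum_kw_k^2V_k-v=a^2\,\mathbb E\theta_i^2.$$
By (11), this is at most the truthful value $\mathbb E\theta_i^2$. Equality forces $a=\pm1$ and $\zeta_k=0$ for every $k$, that is, $\mathbf r=\pm\mathbf y$. The profile $\mathbf r=-\mathbf y$ is an equilibrium with the same utility, because $-\mathbf y$ has the same law as $\mathbf y$. ∎
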